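# Networked Aggregative Games with Network-Independent Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks for which aggregative games the tracking algorithm of Zhu, Zhang and You can be tuned with no knowledge of the communication network. For classes of scalar games defined by the slopes of the marginal costs, this is possible exactly under strategic substitutes, and monotonicity of the pseudo-gradient is not needed. For linear prices in any dimension, it is possible exactly when the price matrix is symmetric positive semidefinite. When these conditions fail, the product of the two step-sizes must shrink with the spectral gap. When they hold, we determine the linear rate and show that tuning to the network gains only a constant factor in the worst case. For irreducible families of quadratic players, network-independent step-sizes force the reaction maps to be those of a potential game. Finally, a local change of variables removes the obstruction for scalar strategic complements.

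## I. INTRODUCTION

In a networked aggregative game (NAG), a player's cost is determined by its own action and the average action, and the average must be estimated by talking to neighbors. Koshal, Nedić and Shanbhag [2] combined average tracking with projected-gradient play under diminishing step-sizes. Zhu, Zhang and You [1] used a fixed step-size $\alpha$ and a relaxation parameter $\beta$, and obtained linear convergence for strongly monotone games. Related guarantees are given in [3] for continuous time and in [4] for more general aggregates.

However, these guarantees tie the parameters to the network. In [1], $\beta$ is of the order of the spectral gap $1-\sigma$, which an individual player does not know. Yet the Cournot experiment in [1] works well with $\beta=1$, a case left unproved there. It is thus natural to ask *which games really need the step-sizes to depend on the network.*

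Some sufficient conditions are known in neighboring settings. Network-independent step-sizes exist for consensus optimization with symmetric weights [5], and locally chosen gains appear in the continuous-time game dynamics of [7]. The closest work is CoLA [6], which uses the same tracking step to minimize a convex objective without tuning to the network. With symmetric weights and condition number $\varkappa$, its bound is of order $\varkappa(1-\sigma)^{-2}\log(1/\epsilon)$ iterations. The bound of [1] is of order $\varkappa^3(1-\sigma)^{-1}\log(1/\epsilon)$ and requires $\sigma$. These works give no necessary condition.

In this work, we prove the following.

- **(a)** Scalar games of strategic substitutes, possibly nonlinear, non-monotone and without an exact potential, admit network-independent step-sizes. So do games with a symmetric positive semidefinite price matrix. The complexity is of order $\varkappa(1-\sigma)^{-1}\log(1/\epsilon)$, and no tuning of the algorithm improves it (Propositions 1 and 2).
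- **(b)** Both conditions are necessary for the corresponding classes. Without them, $\alpha\beta=O(1-\sigma)$ is unavoidable (Proposition 3). A general necessary condition holds for quadratic players (Proposition 4).
- **(c)** A modified algorithm with the same communication cost has network-independent step-sizes for any mixture of scalar substitutes and complements with reaction slopes uniformly below one (Proposition 5).

Our Lyapunov function combines two known ideas. Evaluating a potential at the local estimates comes from [6], and building a potential from reaction curves comes from the theory of best-reply potentials [8], [9]. The necessary conditions were suggested by the stability conditions for hyperbolic relaxation systems [10].

Section II sets up the problem and Section III contains the results and proofs. Section IV treats three examples, including the experiment of [1]. Section V concludes.

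**Notations:** $\Pi_{\mathcal X}$ is the Euclidean projection, $\rho(\cdot)$ is the spectral radius, and $\mathrm i=\sqrt{-1}$. For $Q\succeq0$, let $\|x\|_Q^2=x^{\mathsf T}Qx$. We write $J=\frac1n\mathbf 1\mathbf 1^{\mathsf T}$, and $S$ is the cyclic shift $(Sv)_i=v_{i-1}$. Throughout, $h=\alpha\beta$.

## II. PRELIMINARIES

### A. Networked Aggregative Games

Player $i\in\{1,\dots,n\}$ chooses $x_i$ in a nonempty closed convex set $\mathcal X_i\subseteq\mathbb R^p$. It pays $f_i(x_i,\bar x)$, where $\bar x=\frac1n\sum_jx_j$. Its marginal cost is
$$F_i(x,z)=\nabla_xf_i(x,z)+\tfrac1n\nabla_zf_i(x,z),\qquad (x,z)\in\mathcal X_i\times\mathbb R^p .$$
When each cost is convex in the player's own action, $x^*$ is a Nash equilibrium (NE) if and only if $(y-x_i^*)^{\mathsf T}F_i(x_i^*,z^*)\ge0$ for all $i$ and $y\in\mathcal X_i$, where $z^*=\bar x^*$.

A *network* is a nonnegative doubly stochastic matrix $W$ with $\sigma=\|W-J\|<1$. As in [1], $W$ need not be symmetric.

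**Algorithm 1** ([1]). Fix $\alpha>0$ and $\beta\in(0,1]$. Start from $x_i^0\in\mathcal X_i$ and $v_i^0=x_i^0$, and repeat
$$
\begin{aligned}
\hat v_i^{k+1}&=\textstyle\sum_jw_{ij}v_j^k,\\
x_i^{k+1}&=x_i^k+\beta\big(\Pi_{\mathcal X_i}[x_i^k-\alpha F_i(x_i^k,\hat v_i^{k+1})]-x_i^k\big),\\
v_i^{k+1}&=\hat v_i^{k+1}+x_i^{k+1}-x_i^k .
\end{aligned}
$$

We call the first line the *mixing step* and the other two the *local step*. Both preserve
$$\textstyle\sum_iv_i=\sum_ix_i.\tag{1}$$

**Definition 1.** A pair $(\alpha,\beta)$ is *network-independent* for a class of games if Algorithm 1 converges to an NE for every game in the class, with any number of players, on every network and from every initial point.

### B. Two Families of Games

Let $p=1$ and let $\mathcal K\subset\mathbb R^2$ be convex. A game *has slopes in* $\mathcal K$ if, for every $i$ and any two points $(x,z),(x',z')\in\mathcal X_i\times\mathbb R$, some $(a,b)\in\mathcal K$ satisfies
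$$F_i(x,z)-F_i(x',z')=a(x-x')+b(z-z').$$
For smooth $F_i$, this holds when $\nabla F_i\in\mathcal K$. The sign $b\ge0$ corresponds to *strategic substitutes*, where a larger aggregate discourages one's own action. The sign $b<0$ corresponds to *strategic complements*.

For any $p$, a *linear-price game* with data $(\mu,L,B)$ has costs
$$f_i(x,z)=c_i(x)+x^{\mathsf T}B\big(z-\tfrac{x}{2n}\big),$$
where $c_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient. The term $x/(2n)$ is only a normalization of $c_i$, and it gives
$$F_i(x,z)=\nabla c_i(x)+Bz+\tfrac1{2n}(B^{\mathsf T}-B)x.\tag{2}$$

### C. Some Assumptions and Lemmas

Fix $0<\mu\le L$ and $\ell\ge0$, and let $\kappa=1+\ell/\mu$. The next two assumptions are alternatives.

**Assumption 1** (Substitutes). $p=1$ and the game has slopes in $[\mu,L]\times[0,\ell]$.

**Assumption 2** (Symmetric Prices). The game is a linear-price game with $B=B^{\mathsf T}$ and $0\preceq B\preceq\ell I$.

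Under Assumption 2, the unique NE is the minimizer of $\sum_ic_i(x_i)+\frac n2\|\bar x\|_B^2$ over $\prod_i\mathcal X_i$.

Under Assumption 1, $F_i(\cdot,z)$ is continuous and strongly increasing. Hence there is a unique *reaction* $r_i(z)\in\mathcal X_i$ with $(y-r_i(z))F_i(r_i(z),z)\ge0$ for all $y\in\mathcal X_i$. It satisfies
$$(y-r_i(z))F_i(y,z)\ge\mu(y-r_i(z))^2,\qquad y\in\mathcal X_i.\tag{3}$$

**Lemma 1.** *Under Assumption 1, $r_i$ is nonincreasing and $(\kappa-1)$-Lipschitz, and the NE is unique.*

*Proof.* Let $z<z'$, $r=r_i(z)$ and $r'=r_i(z')$. Adding $(r-r')F_i(r',z')\ge0$ to (3) at $y=r'$ gives
$$(r'-r)\big(F_i(r',z)-F_i(r',z')\big)\ge\mu(r'-r)^2 .$$
The second factor lies in $[-\ell(z'-z),0]$, so $0\le r-r'\le(\ell/\mu)(z'-z)$. Equilibria correspond to solutions of $z=\frac1n\sum_ir_i(z)$, and this equation therefore has exactly one. ∎

**Lemma 2** (No Overshoot). *Let Assumption 1 hold and $\alpha\le1/(L+\ell)$. Suppose that a local step sends $(x,z)$ to $(x-d,z-d)$. If $x\ge r_i(z)$, then*
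$$d\ge h\mu\,(x-r_i(z)),\qquad x-d\ge r_i(z-d)\ge r_i(z).$$
*If $x\le r_i(z)$, the reverse inequalities hold.*

*Proof.* If $x=r_i(z)$, then $d=0$. Let $x>r=r_i(z)$; the other case is symmetric. By (3), $F_i(x,z)\ge\mu(x-r)$. The point $x-\alpha\mu(x-r)$ lies in $\mathcal X_i$ and the projection is monotone, so
$$h\mu(x-r)\le d\le\alpha F_i(x,z).$$
Thus $F_i(x-d,z-d)\ge F_i(x,z)-(L+\ell)d\ge0$, and (3) gives $x-d\ge r_i(z-d)$. The last inequality follows from Lemma 1. ∎

## III. MAIN RESULTS

We first prove convergence under either assumption, and then show that neither the rate nor the assumptions can be improved. The modified algorithm comes last.

### A. Convergence Analysis

Let $\xi_i=x_i^*-x_i$ and $e_i=v_i-z^*$. By (1), $\sum_i(\xi_i+e_i)=0$. A local step has the form $(\xi,e)\mapsto(\xi+d,e-d)$. Define
$$\Phi=\sum_i\varphi_i(\xi_i,e_i),\qquad\varphi_i(\xi,e)=G_i(\xi)+\tfrac12\|e\|_Q^2,$$
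with the following choices of $Q$ and $G_i$.

Under Assumption 1, let $Q=1$, $M=\sum_i(|\xi_i^0|+|e_i^0|)$, $g_i(t)=x_i^*-r_i(z^*+t)$ and
$$G_i(\xi)=\max_{|t|\le M}\Big\{t\xi-\int_0^tg_i(s)\,ds\Big\}.$$

Under Assumption 2, let $Q=B$ and
$$G_i(\xi)=c_i(x_i^*-\xi)-c_i(x_i^*)-\xi^{\mathsf T}Bz^*.$$

In both cases, $\Phi$ does not involve $W$, $\alpha$ or $\beta$.

**Lemma 3.** *Let Assumption 1 or 2 hold and $\alpha\le1/(L+\ell)$. Every state $(\xi,e)$ reached by player $i$ after a mixing step satisfies*
$$\|\xi+e\|_Q^2\le2\kappa\,\varphi_i(\xi,e),\tag{4}$$
*and the local step that follows satisfies*
$$\varphi_i(\xi,e)-\varphi_i(\xi+d,e-d)\ge\tfrac{h\mu}2\max\{G_i(\xi)-e^{\mathsf T}Q\xi,\,0\}.\tag{5}$$

*Proof.* We drop the player index.

**Case 1: Assumption 1.** The function $g$ is nondecreasing and $(\kappa-1)$-Lipschitz, with $g(0)=0$. By symmetry, take $\xi\le g(e)$. Lemma 2 then reads
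$$d\ge h\mu\,(g(e)-\xi)\ge0,\qquad\xi+d\le g(e-d)\le g(e).\tag{6}$$

If $e-d\ge0$, then $|e-d|=|e|-d$. Otherwise $\xi+d\le g(e-d)\le0$, so $|\xi+d|=|\xi|-d$. In either case, the local step does not increase $|\xi|+|e|$. Mixing does not increase $\sum_i|e_i|$. Hence every state reached satisfies $|\xi|+|e|\le M$.

For $|t|\le M$ we have $G(\xi)\ge t\xi-\frac{\kappa-1}2t^2$ and $\frac12e^2\ge te-\frac12t^2$. Adding these at $t=(\xi+e)/\kappa$ gives (4). Taking $t=\xi/\kappa$, and using $\int_0^tg\ge0$, we also get
$$\xi^2/(2\kappa)\le G(\xi)\le M|\xi|.\tag{7}$$

For $|t|\le M$, the maximum defining $G(g(t))$ is attained at $t$, so $t\in\partial G(g(t))$. Thus the convex function $\psi(s)=G(s)-es$ is minimized at $g(e)$. By (6), $d=\tau(g(e)-\xi)$ for some $\tau\in[h\mu,1]$. Convexity and $\psi(0)=0$ give
$$\gamma:=\psi(\xi)-\psi(\xi+d)\ge h\mu\,(\psi(\xi)-\min\psi)\ge h\mu\max\{\psi(\xi),0\}.$$
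Moreover, $e-d\in\partial G(g(e-d))$ and $\xi+d\le g(e-d)$. Hence $G(\xi+d)-G(\xi)\le(e-d)d$, that is, $\gamma\ge d^2$. The left side of (5) equals $\gamma-d^2/2\ge\gamma/2$, which proves (5).

**Case 2: Assumption 2.** Strong convexity and the equilibrium condition give $G(\xi)\ge\frac\mu2\|\xi\|^2$. Then (4) follows from $\|\xi+e\|_Q\le\sqrt\ell\,\|\xi\|+\|e\|_Q$ and the Cauchy–Schwarz inequality.

Let $\Lambda\le L+\ell$ be a common Lipschitz constant of the maps $y\mapsto\nabla c_i(y)+By$. Put $x=x^*-\xi$, $F=\nabla c(x)+B(z^*+e)$ and $\delta=\Pi_{\mathcal X}[x-\alpha F]-x$. Then $d=-\beta\delta$ and $F^{\mathsf T}\delta\le-\|\delta\|^2/\alpha$. The function $y\mapsto\varphi(\xi-y,e+y)$ has a $\Lambda$-Lipschitz gradient, equal to $F$ at $y=0$. So the local step changes $\varphi$ by at most
$$\beta F^{\mathsf T}\delta+\tfrac12\beta^2\Lambda\|\delta\|^2\le\beta\big(1-\tfrac{h\Lambda}2\big)F^{\mathsf T}\delta .$$
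The vector $\delta$ minimizes $F^{\mathsf T}y+\|y\|^2/(2\alpha)$ subject to $x+y\in\mathcal X$. Comparing with $y=\tau\xi$, where $\tau=\min\{1,\alpha\mu\}$, and using strong convexity,
$$F^{\mathsf T}\delta\le\tau\big(F^{\mathsf T}\xi+\tfrac\mu2\|\xi\|^2\big)\le-\tau\big(G(\xi)-e^{\mathsf T}B\xi\big).$$
Hence, whenever $h\Lambda<2$, (5) holds with $h\mu/2$ replaced by
$$\beta\min\{1,\alpha\mu\}\,(1-h\Lambda/2).\tag{8}$$
This is at least $h\mu/2$ when $\alpha\le1/(L+\ell)$. ∎

**Proposition 1.** *Let Assumption 1 or 2 hold, $\alpha\le1/(L+\ell)$ and $\beta\in(0,1]$. On every network,*
$$\|x^k-x^*\|^2\le C\Big(1+\frac1{4T}\Big)^{-k},\qquad T=\max\Big\{\frac1{h\mu},\ \frac{\kappa\sigma^2}{1-\sigma^2}\Big\},$$
*where $C=2\kappa M^2$ under Assumption 1 and $C=2\Phi^0/\mu$ under Assumption 2.*

*Proof.* We bound the decrease of $\Phi$ in each half of an iteration, and then bound $\Phi$ by the two decreases. Let $\hat e_i=\hat v_i^{k+1}-z^*$, and let $\hat\Phi$ be the value of $\Phi$ after mixing. The $e_i^k$ and the $\hat e_i$ have the same average $\bar e$. Put
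$$V=\textstyle\sum_i\|e_i^k-\bar e\|_Q^2,\qquad\hat V=\sum_i\|\hat e_i-\bar e\|_Q^2 .$$

**Step 1: The mixing step.** We have $\hat V\le\sigma^2V$ and $\Phi^k-\hat\Phi=(V-\hat V)/2\ge0$. Therefore
$$\hat V\le\frac{2\sigma^2}{1-\sigma^2}(\Phi^k-\hat\Phi).\tag{9}$$

**Step 2: The local step.** Summing (5) over the players,
$$\Delta:=\sum_i\max\{G_i(\xi_i^k)-\hat e_i^{\mathsf T}Q\xi_i^k,0\}\le\frac2{h\mu}(\hat\Phi-\Phi^{k+1}).\tag{10}$$

**Step 3: Bound $\hat\Phi$.** Using $\sum_i(\xi_i^k+\hat e_i)=0$ and then (4),
$$
\begin{aligned}
\hat\Phi&\le\Delta+\textstyle\sum_i\hat e_i^{\mathsf T}Q(\xi_i^k+\hat e_i)\\
&=\Delta+\textstyle\sum_i(\hat e_i-\bar e)^{\mathsf T}Q(\xi_i^k+\hat e_i)\\
&\le\Delta+\big(2\kappa\hat V\hat\Phi\big)^{1/2}\le\Delta+\kappa\hat V+\hat\Phi/2 .
\end{aligned}
$$
With (9) and (10), this gives
$$\Phi^{k+1}\le\hat\Phi\le2\Delta+2\kappa\hat V\le4T(\Phi^k-\Phi^{k+1}).$$
Hence $\Phi^k\le(1+\frac1{4T})^{-k}\Phi^0$. Under Assumption 1, (7) gives
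$$\|\xi^k\|^2+\|e^k\|^2\le2\kappa\Phi^k,\qquad\Phi^0\le M^2.\tag{11}$$
Under Assumption 2, $\|\xi^k\|^2\le2\Phi^k/\mu$. ∎

*Remark 1.* The proof treats one iteration at a time. It therefore applies unchanged to time-varying directed networks with $\|W^k-J\|\le\sigma$. Players may also use different step-sizes in the stated range, with $h$ replaced by $\min_i\alpha_i\beta_i$.

*Remark 2.* Under Assumption 2, using (8) in Step 2 gives linear convergence on every network whenever $\alpha\beta<2/\Lambda$.

### B. Optimality of the Rate

**Lemma 4.** *Let $\mathcal X_i=\mathbb R$ and $F_i(x,z)=ax+bz$ for all $i$. Let $w$ be an eigenvalue of $W$, and let $\lambda\notin\{0,w\}$ be a root of*
$$\chi_w(\lambda)=(\lambda-w)(\lambda-1+ha)+hbw(\lambda-1).$$
*Then $\limsup_k\|x^k\|^{1/k}\ge|\lambda|$ for some initial point.*

*Proof.* The iteration is linear. Start it at an eigenvector $x^0=v^0$ for $w$, so that $x^k=y_kx^0$ with scalars $y_k$. For large $|\zeta|$, summing the recursion gives
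$$\textstyle\sum_ky_k\zeta^{-k}=\zeta(\zeta-w)/\chi_w(\zeta).$$
This function has a pole at $\lambda$, so $\limsup_k|y_k|^{1/k}\ge|\lambda|$. If $x^0$ is complex, its real or imaginary part has the stated property. ∎

**Proposition 2.** *Let $T_*=L/\mu+\kappa/(1-\sigma)$. The choice $\alpha=1/(L+\ell)$, $\beta=1$ gives $T\le T_*$ in Proposition 1.*

*Conversely, let $\ell>0$ and let $W$ be any symmetric positive semidefinite network with $\sigma>0$. Suppose that $(\alpha,\beta)$, possibly tuned to $W$, gives convergence on $W$ for all games satisfying Assumption 1. Then for one of these games and some initial point,*
$$\limsup_k\|x^k-x^*\|^{1/k}\ge1-4/T_* .$$
*The same holds for Assumption 2.*

*Proof.* The first claim is immediate. The games $F_i=ax+\ell z$ on $\mathbb R$ with $a\in\{\mu,L\}$ satisfy both assumptions and have $x^*=0$.

For $a=L$ and $x^0=\mathbf 1$, we get $x^k=(1-h(L+\ell))^k\mathbf 1$. Convergence thus forces $h<2/(L+\ell)$.

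For $a=\mu$, use the eigenvalue $w=\sigma$. Then
$$\chi_\sigma(1-\delta)=\delta^2-(1-\sigma+h\mu+h\ell\sigma)\delta+(1-\sigma)h\mu$$
has real roots $0<\delta_1\le\delta_2$, and
$$\frac2{\delta_1}\ge\frac1{\delta_1}+\frac1{\delta_2}=\frac1{h\mu}+\frac{1+\sigma\ell/\mu}{1-\sigma}\ge\frac12\Big(\frac{L+\ell}\mu+\frac{1+\sigma\ell/\mu}{1-\sigma}\Big)=\frac{T_*}2 .$$
There is nothing to prove if $T_*\le4$. Otherwise $1-\delta_1>0$. Since $\chi_\sigma(\sigma)\ne0$, Lemma 4 applies to $\lambda=1-\delta_1$. ∎

The best worst-case time constant of Algorithm 1 on either class is therefore $\Theta(T_*)$. It is attained without relaxation and without knowing $W$.

### C. Which Games Admit Network-Independent Step-Sizes

For heterogeneous players, we arrange the types along a cycle and follow a perturbation around it.

Let type $j\in\{1,\dots,m\}$ have $F_j(x,z)=D_jx+B_jz$. Let its action set be a subspace, with orthogonal projector $U_j$. Where the inverse exists, define
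$$A_j(\lambda)=I-h(\lambda-1)\big[(\lambda-1)I+hU_jD_j\big]^{-1}U_jB_j .$$

**Lemma 5.** *Let $\sigma\in(0,1)$. Suppose that, for some $|\lambda_0|>1$,*
$$\sigma^m\rho\big(A_m(\lambda_0)\cdots A_1(\lambda_0)\big)>|\lambda_0|^m.$$
*Repeat the types periodically and let $W=\sigma S+(1-\sigma)J$, so that $\|W-J\|=\sigma$. Then, for arbitrarily large $n$, the sequence $x^k$ is unbounded for some initial point. This remains true if each $D_j$ is perturbed by $O(1/n)$.*

*Proof.* **Step 1: An unstable mode.** For $|\omega|=1$, let $\mathcal A(\omega)$ be the iteration matrix of $m$ players whose mixing step is replaced by $\hat v_j=\sigma v_{j-1}$, with $v_0=\omega^{-1}v_m$. In a solution proportional to $\lambda^k$, eliminating $x_j$ gives $\lambda v_j=\sigma A_j(\lambda)v_{j-1}$. So $\lambda$ is an eigenvalue of $\mathcal A(\omega)$ whenever $\omega$ is an eigenvalue of
$$(\sigma/\lambda)^mA_m(\lambda)\cdots A_1(\lambda).$$
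The spectral radius of this product is continuous on $\{|\lambda|>1\}$ minus finitely many points, which is a connected set. It exceeds one at $\lambda_0$ and tends to zero at infinity, so it equals one somewhere. Hence $\rho(\mathcal A(\omega))>1$ for some $|\omega|=1$.

By continuity, we may take $\omega\ne1$ to be a root of unity, say of order $N$. The inequality also survives small perturbations of the $D_j$.

Let $n$ be a large multiple of $mN$. Extend an eigenvector with eigenvalue $|\lambda|>1$ by $(x_{i+m},v_{i+m})=\omega(x_i,v_i)$. Then $\sum_iv_i=0$, so $(Wv)_i=\sigma v_{i-1}$. Thus $(x,v)$ is an eigenvector of the full iteration.

**Step 2: The initialization $v^0=x^0$ excites it.** Let $\mathbf U,\mathbf D,\mathbf B$ be the block diagonal matrices of the $n$ players, and let $W$ act blockwise. On the complexification of $\prod_i\mathcal X_i$, define
$$\Gamma=(\lambda-1)I+h\mathbf U\mathbf D+h(\lambda-1)\mathbf U\mathbf BW(\lambda I-W)^{-1}.$$
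The eigenvector satisfies $(\lambda I-W)v=(\lambda-1)x$. Hence $x\ne0$ and $\Gamma x=0$.

Suppose that $x^k$ were bounded for every initial point. Then $v^k$ grows at most linearly, so $\tilde x=\sum_k\lambda^{-k}x^k$ and $\tilde v=\sum_k\lambda^{-k}v^k$ converge. Summing the recursion with $v^0=x^0$ gives $(\lambda I-W)\tilde v=(\lambda-1)\tilde x$ and $\Gamma\tilde x=\lambda x^0$. So $\Gamma$ is surjective, which contradicts $\Gamma x=0$. ∎

**Proposition 3.**

1. *Let $\mathcal K$ be a nonempty compact convex subset of $\{a>0,\ a+b>0\}$. The scalar games with slopes in $\mathcal K$ admit a network-independent pair if and only if $b\ge0$ on $\mathcal K$.*
2. *Let $\mu I+\frac12(B+B^{\mathsf T})\succ0$. The linear-price games with data $(\mu,L,B)$ admit a network-independent pair if and only if $B$ is symmetric positive semidefinite.*

*If the condition in 1) or 2) fails, there is $c>0$, depending only on the class, with the following property. Whenever*
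$$0<1-\sigma<c\min\{\alpha\beta,1\},\tag{12}$$
*Algorithm 1 has an unbounded trajectory for a strongly monotone quadratic game in the class and a network with $\|W-J\|=\sigma$.*

*Proof.* Sufficiency is Proposition 1, and necessity follows from the last claim. All games constructed below are strongly monotone by (2) and the hypotheses on $\mathcal K$ and $B$.

**Step 1: Complements.** Let $(a,b)\in\mathcal K$ with $b<0$. Take two players with $F_i=ax+bz$ on $\mathbb R$, and $W=\sigma S+(1-\sigma)J$. This matrix is symmetric and has the eigenvalue $-\sigma$. With $c=\frac12\min\{1,|b|\}$, (12) gives
$$\chi_{-\sigma}(-1)=(1-\sigma)(2-ha)-2h|b|\sigma<0 .$$
So $\chi_{-\sigma}$ has a root below $-1$, and Lemma 4 applies.

For 2), take $c_i(x)=\frac\mu2\|x\|^2$. If $u^{\mathsf T}Bu<0$ for a unit vector $u$, let every $\mathcal X_i$ be the line through $u$. The iteration is then the scalar one with $(a,b)=(\mu,u^{\mathsf T}Bu)$. It remains to treat $B+B^{\mathsf T}\succeq0$ with $B\neq B^{\mathsf T}$.

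**Step 2: Two types with a non-real eigenvalue.** Choose a plane on which the skew part of $B$ does not vanish. In a suitable orthonormal basis of this plane, the bilinear form of $B$ is
$$\begin{bmatrix}s_1&q\\-q&s_2\end{bmatrix},\qquad s_1,s_2\ge0,\quad q\ne0 .$$
Pick $t\in(0,\pi/2)$ with $|s_1\cot t-s_2\tan t|<2|q|$, and let $u_{1,2}=(\cos t,\pm\sin t)$. The matrix $[u_j^{\mathsf T}Bu_l]_{j,l}$ has equal diagonal entries. Its off-diagonal entries are $s_1\cos^2t-s_2\sin^2t\mp q\sin2t$, which have opposite signs. It therefore has a non-real eigenvalue $\nu$.

Let type $j$ act on the line through $u_j$, so $U_j=u_ju_j^{\mathsf T}$. Then $\nu$ is also an eigenvalue of $(U_1+U_2)B$.

**Step 3: Amplification.** We apply Lemma 5 with $D_j=\mu I$ and $B_j=B$; the last term of (2) is the $O(1/n)$ perturbation. Since $\nu$ is not real, some $s\in\mathbb C$ with $|s|=1$ satisfies $\operatorname{Re}s>0$ and $\operatorname{Re}(s(\nu+2\mu))<0$.

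Let $\epsilon=\epsilon_0\min\{h,1\}$ and $\lambda_0=1+\epsilon\mu s$. Then $|\lambda_0|>1$ and
$$A_j(\lambda_0)=I-\frac{\epsilon s}{1+\epsilon s/h}U_jB,\qquad A_2A_1=I-\epsilon s\big[(U_1+U_2)B+O(\epsilon_0)\big].$$
By continuity of eigenvalues, as $\epsilon_0\to0$ and uniformly in $h$,
$$\log\rho(A_2A_1)-2\log|\lambda_0|\ge-\epsilon\big[\operatorname{Re}(s(\nu+2\mu))+o(1)\big].$$
For a small fixed $\epsilon_0$, the right side is at least $4c\min\{h,1\}$ for some $c\in(0,\frac12]$. Under (12), this exceeds $4(1-\sigma)\ge2\log(1/\sigma)$, so Lemma 5 applies. ∎

*Remark 3.* The step-sizes in [1, Prop. 2] have $\alpha\beta$ of order $1-\sigma$. By (12), this order is necessary whenever the conditions above fail. Our networks have positive entries and satisfy the network assumption of [1]. If the lines are cut down to compact segments around the origin, as [1] requires, the iteration is unchanged near the equilibrium, which is then Lyapunov unstable.

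We next allow each type its own price matrix. A player with $\mathcal X=\mathbb R^p$ and cost
$$f_j(x,z)=\tfrac12x^{\mathsf T}D_jx+x^{\mathsf T}B_jz,\qquad D_j=D_j^{\mathsf T}\succ0,\tag{13}$$
has $F_j=(D_j+B_j^{\mathsf T}/n)x+B_jz$. As $n\to\infty$, its reaction map tends to $z\mapsto-R_jz$, where $R_j=D_j^{-1}B_j$. We call a finite family of types *irreducible* if the $R_j$ have no common invariant subspace in $\mathbb C^p$ other than $\{0\}$ and $\mathbb C^p$.

**Proposition 4.** *Suppose that the games formed from an irreducible family of types (13) admit a network-independent pair. Then there is a symmetric $Q\succ0$ such that every $QR_j$ is symmetric positive semidefinite. Conversely, given such a $Q$, the maps $z\mapsto-R_jz$ are the reaction maps of players satisfying Assumption 2 with $B=Q$.*

*Proof.* **Step 1: No product amplifies.** Let $A(\lambda)$ be any product of $m$ of the matrices $A_j(\lambda)$, with repetitions allowed. Lemma 5 with $\sigma\to1$ gives $\rho(A(\lambda))\le|\lambda|^m$ for all but finitely many $|\lambda|>1$.

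For each $N$, the rational function $\operatorname{tr}A(\lambda)^N$ is thus bounded in modulus by $p|\lambda|^{mN}$ there. So it has no pole in $|\lambda|\ge1$, and its modulus is at most $p$ on the unit circle. It is also finite at infinity. By the maximum principle, its modulus is at most $p$ throughout $|\lambda|\ge1$. Since $\rho(A)=\limsup_N|\operatorname{tr}A^N|^{1/N}$,
$$\rho(A(\lambda))\le1\quad\text{wherever $A$ is defined in }|\lambda|\ge1.\tag{14}$$

**Step 2: A compact group.** Near $\lambda=1$,
$$A_j(\lambda)=I-(\lambda-1)R_j+O(|\lambda-1|^2).\tag{15}$$
Hence $A_j(e^{\mathrm i/N})^{\lfloor tN\rfloor}\to e^{-\mathrm itR_j}$ as $N\to\infty$, for each $t\ge0$. Let $\mathcal S$ be the semigroup generated by these exponentials. By (14), each of its elements has spectral radius at most one.

The linear span of $\mathcal S$ is an algebra containing $I$ and all $R_j$. By Burnside's theorem [11], the only irreducible unital algebra of complex $p\times p$ matrices is the full one. So $\mathcal S$ contains a basis $Y_1,\dots,Y_{p^2}$ of all matrices. Since $|\operatorname{tr}(YY_l)|\le p$ for all $Y\in\mathcal S$ and all $l$, the semigroup $\mathcal S$ is bounded.

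The $R_j$ are real, so $|\det Y|=1$ on $\mathcal S$. The closure of $\mathcal S$ is therefore a compact semigroup of invertible matrices, and hence a group.

**Step 3: The matrix $Q$.** Averaging over this group gives a Hermitian $H\succ0$ with $Y^*HY=H$ for all $Y\in\mathcal S$. Differentiating at $t=0$ gives $R_j^{\mathsf T}H=HR_j$. Thus $Q=\operatorname{Re}H\succ0$ makes every $QR_j$ symmetric, and each $R_j$ has real spectrum. By (15), a negative eigenvalue of $R_j$ would violate (14) at $\lambda=1+\epsilon$ for small $\epsilon>0$. Hence $QR_j\succeq0$.

Conversely, $N_j=R_jQ^{-1}$ is symmetric positive semidefinite. Let $\mathcal X_j$ be its range. Let $c_j$ be a strongly convex quadratic equal to $\frac12x^{\mathsf T}N_j^{+}x$ on $\mathcal X_j$, where $N_j^+$ is the pseudoinverse. The minimizer of $c_j(x)+x^{\mathsf T}Qz$ over $\mathcal X_j$ is $-N_jQz=-R_jz$. ∎

### D. Algorithm Design for Strategic Complements

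For scalar actions, the obstruction disappears if a player moves its action together with its estimate. Every set $\mathcal K$ in Proposition 3 lies in some set
$$\mathcal K_\theta=\{(a,b):\mu\le a\le L,\ -\theta a\le b\le\ell\},\qquad\theta\in[0,1).$$
Here $\theta$ is an upper bound on the slopes of the reaction maps.

**Algorithm 2.** Write $\Pi=\Pi_{\mathcal X_i}$ and $y=(1-\theta)u+\theta z$, and define
$$\tilde F_i(u,z)=L\Big(y-\Pi\big[\Pi y-\tfrac1LF_i(\Pi y,z)\big]\Big).$$
Run Algorithm 1 on unconstrained variables $u_i\in\mathbb R$ with the maps $\tilde F_i$. At iteration $k$, play $x_i^k=\Pi[(1-\theta)u_i^k+\theta v_i^k]$.

Each player still sends one number and evaluates $F_i$ once per iteration.

**Proposition 5.** *A game with slopes in $\mathcal K_\theta$ has a unique NE. With $\alpha=1/(L+\ell)$ and $\beta=1$, Algorithm 2 satisfies, on every network,*
$$\|x^k-x^*\|^2\le C\Big(1+\frac{(1-\theta)\mu(1-\sigma)}{4(L+\ell)}\Big)^{-k},$$
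*where $C$ does not depend on $W$.*

*Proof.* Between any two points, the inner and outer projections multiply increments by factors $\pi_1,\pi_2\in[0,1]$. So for some $(a,b)\in\mathcal K_\theta$, the increment of $\tilde F_i$ is
$$(1-\theta)a'\,\Delta u+(\theta a'+\pi_2b)\,\Delta z,\qquad a'=L-\pi_1\pi_2(L-a)\in[a,L].$$
Since $0\le\theta a'+\pi_2b\le\theta L+\ell$, the maps $\tilde F_i$ satisfy Assumption 1 with
$$\tilde\mu=(1-\theta)\mu,\qquad\tilde L=(1-\theta)L,\qquad\tilde\ell=\theta L+\ell .$$
Lemmas 1–3 and Proposition 1 use only the marginal costs, so they apply to $\tilde F_i$. Here $\tilde L+\tilde\ell=L+\ell$, and $T\le(L+\ell)/(\tilde\mu(1-\sigma))$.

Now $\tilde F_i(u_i,z)=0$ if and only if $y_i=r_i(z)$. Also, $z$ is the average of the $u_i$ if and only if it is the average of the $y_i$. So the equilibria of the two games correspond one to one, and the NE is unique. Finally,
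$$|x_i^k-x_i^*|^2\le|u_i^k-u_i^*|^2+|v_i^k-z^*|^2,$$
and (11) gives the rate. ∎

## IV. NUMERICAL EXAMPLES

The following examples are computed in closed form.

**The Cournot experiment of [1].** Each of $n=20$ firms chooses productions $g_l$ and sales $s_l$ at ten locations. This is a linear-price game with $B=\operatorname{diag}(0,20I)$ and
$$c_i(g,s)=\textstyle\sum_l\big(a_{il}g_l+b_{il}g_l^2-d_ls_l+\frac12s_l^2\big),\qquad b_{il}\in[2,3].$$
Assumption 2 holds with $\Lambda=21$. By Remark 2, Algorithm 1 converges linearly on every network whenever $\alpha\beta<2/21\approx0.0952$. The empirically tuned pairs in [1, Table I] are:

| $\beta$ | 0.8 | 0.85 | 0.9 | 0.95 | 1 |
|---|---|---|---|---|---|
| $\alpha$ | 0.108 | 0.092 | 0.096 | 0.090 | 0.087 |
| $\alpha\beta$ | 0.0864 | 0.0782 | 0.0864 | 0.0855 | 0.0870 |

All five are covered, including the case $\beta=1$.

**A non-monotone game.** Let $n=2$, $F_1=x$ and $F_2=x+12z$. The pseudo-gradient is $(x_1,\,6x_1+7x_2)$. Its Jacobian is not symmetric, and the symmetric part has determinant $-2$. So the game is not monotone and has no exact potential. Proposition 1 still applies, with $\alpha=1/13$ and $\beta=1$.

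**Complements on a ring.** The failure under complements does not require negative eigenvalues or small self-weights. Let $F_i=x-z/2$ on $\mathbb R$ and $W=\frac12I+\frac13S+\frac16S^{\mathsf T}$. With $t=2\pi/n$, the matrix $W$ has an eigenvalue $w=1+\mathrm it/6-t^2/4+O(t^3)$. The root of $\chi_w$ near one is
$$\lambda=1+2(w-1)+(2-4/h)(w-1)^2+O(t^3),$$
so
$$|\lambda|^2=1+\Big(\frac2{9h}-1\Big)t^2+O(t^3).$$
By Lemma 4, every fixed pair with $\alpha\beta<2/9$, however small, has unbounded trajectories on all sufficiently long rings. Algorithm 2 with $\theta=\frac12$ and $\alpha=\beta=1$ converges on all of them.

## V. CONCLUSIONS AND FUTURE WORKS

Whether Algorithm 1 must be tuned to the network is decided by the sign and symmetry of the strategic interaction. Under scalar substitutes or symmetric positive semidefinite prices, one step-size works on all networks and attains the algorithm's best worst-case rate up to a constant factor. In the other scalar and linear-price classes considered, the step must scale with the spectral gap, although a change of variables avoids this for scalar actions.

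Two questions remain. Our necessity proofs use weights that are nonsymmetric or have negative eigenvalues, so more games may qualify if only symmetric positive semidefinite weights are allowed. It is also open whether Algorithm 2 has an analogue for vector actions with nonsymmetric prices.
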